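# Exact controllability of a diffusion-free leader-follower bounded confidence model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the leader-follower opinion model of Düring and Wright without diffusion and with the discontinuous bounded confidence kernel. The control acts on the leaders only, and all densities and controls are bounded. Let $\kappa$ be the strength of the leaders relative to the followers. On the real line, for $\kappa>4$ and compactly supported data, we determine the follower densities that can be reached exactly in finite time. They are the images of the initial density under increasing bi-Lipschitz maps. We also find the time needed to realise such a map, up to an additive constant. On $[-1,1]$ the same criterion holds for every $\kappa>1$, provided the target is supported in the interior and the confidence radius is small in terms of the target and $\kappa$. It fails for $\kappa\le1$. The proof uses a rapidly oscillating leader density to prevent blow-up of the time-reversed equation.

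**Keywords:** opinion formation, leaders, exact controllability, bounded confidence

**MSC Classification:** 93B05, 91D30, 35Q93

## 1 Introduction

We ask which opinion distributions a population of leaders can impose on a population of interacting followers. Düring and Wright [1], building on the kinetic model [2], ask how leaders should act to bring the follower density close to a prescribed target. They derive optimality conditions and compute controls for the bounded confidence interaction [3]. This leaves open whether the target can be attained.

Optimal control of mean-field models is well developed [4, 5, 6], but less is known about their reachable sets. A leader can steer finitely many Hegselmann–Krause agents to a chosen consensus [7, 8], and kinetic leaders can steer the mean opinion [9]. For diffusing followers that do not interact, Maffettone *et al.* [10] obtain asymptotic convergence to targets satisfying a feasibility condition. Mertz, Nersesyan and Rissel [11] prove exact controllability of finitely many particles through one of them, when the kernel is unbounded at the origin. Controls acting directly on the population are studied in [12, 13]. We know of no earlier exact controllability result for a continuum of interacting bounded confidence followers controlled only through leaders.

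We prove such a result for the model of [1] with the diffusion switched off. The follower flow is always increasing and bi-Lipschitz, as Blondel, Hendrickx and Tsitsiklis [14] showed in the absence of leaders. For $\kappa>4$ on the line, this is the only restriction (Theorem 1). On $[-1,1]$, for an interior target and a small confidence radius, the sharp condition is $\kappa>1$ (Theorem 2). We do not settle the range $1<\kappa\le4$ for arbitrary targets at a fixed radius. With small follower diffusion we obtain an approximate statement (Corollary 3).

The jump of the kernel lets the leaders reshape a narrow cluster of followers at will. We therefore pass through such a cluster, in the spirit of Coron's return method [15], and connect it to the target by running the equation backwards. The difficulty is that the same jump, acting between followers, can make the backward equation blow up. We prevent this by forcing pairs of followers to cross the confidence threshold at non-zero speed. The device is related to dither in nonlinear control [16] and to the use of transversality for discontinuous differential equations [17].

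Section 2 introduces the model and Section 3 states the results. Section 4 treats the time-reversed problem, and Section 5 constructs the control. Well-posedness and small diffusion are treated in the appendices.

## 2 Leader-follower opinion formation model

### 2.1 Partial differential equations

Opinions lie in $\mathcal I=[-1,1]$ or $\mathcal I=\mathbb R$. For a confidence radius $r>0$ put $k_r(z)=z\,\mathbf 1_{\{|z|<r\}}$. After rescaling time and control, the bounded confidence system of [1] without leader diffusion reads

$$\partial_tg_L=\partial_w\big((c_L\,k_r*g_L+u)\,g_L\big),\tag{1}$$

$$\partial_tg_F=\partial_w\big((k_r*g_F+\kappa\,k_r*g_L)\,g_F\big)+\lambda\,\partial_w^2(D^2g_F).\tag{2}$$

Here $c_L\ge0$, $D(w)=(1-w^2)_+^2$, and $\kappa=\tau_{FF}/(2\tau_{FL})$ in terms of the relaxation times of [1]. **We take $\lambda=0$ except in Corollary 3.**

A *density* is a bounded probability density with compact support in $\mathcal I$. Its *hull* is the convex hull of its support.

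**Definition 1.** A weakly continuous curve of densities $g_L(t)$, $0\le t\le T$, is *admissible* if it is uniformly bounded, is supported in a fixed compact set, and solves (1) in distributions for some bounded $u$. A density $\bar g$ is *reachable* from $(g_L^0,g_F^0)$ if $g_F(T)=\bar g$ for some $T$ and some admissible $g_L$ starting at $g_L^0$.

Thus a control is a pair $(u,g_L)$ satisfying (1). Since $k_r*g_L$ is bounded, (1) only requires that the leaders move with bounded velocity.

In the proofs we use the variable $x=w/r$. This leaves time unchanged and replaces $k_r$ by $k=k_1$. For bounded integrable $f$ with primitive $P$,

$$(k*f)'(x)=\int_{x-1}^{x+1}f-f(x+1)-f(x-1),\qquad |k*f(x)|\le4\sup_{|y-x|\le1}|P(y)|.\tag{3}$$

**Lemma 1.** *For admissible $g_L$ and a density $g_F^0$, equation (2) has a unique bounded weak solution. It is the push-forward $(X_t)_\#g_F^0$ by a flow of increasing bi-Lipschitz maps, and $X_t'\ge e^{-(1+\kappa)t}$.*

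The proof is in Appendix A.

### 2.2 Admissible leader densities

We concatenate two kinds of admissible curves. The first is linear interpolation between the quantile functions of two densities. It can be run in any positive time, and it does not exceed the larger of the two sup norms.

For the second, fix a compact interval $I$. Call a function $\sigma(t,x)\ge0$ *regular* if its primitive in $x$ is Lipschitz in $(t,x)$ and $\sup_t\int\sigma\,dx<\kappa$. If $\sigma$ is regular and supported in $I$, set

$$\kappa g_L=\sigma+\frac{\kappa-\int\sigma\,dx}{|I|}\,\mathbf 1_I.\tag{4}$$

Then $g_L$ is bounded below on $I$ and its primitive $G_L$ is Lipschitz. The velocity $-\partial_tG_L/g_L$ is bounded, so $g_L$ is admissible. As $k$ is odd, the last term in (4) exerts no force on followers in $I$ at distance at least $1$ from its ends. We write $\chi_\varepsilon=\frac1{2\varepsilon}\mathbf 1_{[-\varepsilon,\varepsilon]}$.

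## 3 Exact controllability

**Problem 1.** Given densities $g_L^0$ and $g_F^0$, find all reachable densities.

Throughout, $J$ denotes the hull of $g_F^0$.

**Theorem 1.** *Let $\mathcal I=\mathbb R$, $r>0$ and $\kappa>4$. A density $\bar g$ is reachable from $(g_L^0,g_F^0)$ if and only if*

$$\bar g=S_\#g_F^0\quad\text{for an increasing bi-Lipschitz map }S:J\to\mathcal I.\tag{5}$$

*Moreover, for each $L>0$ there is $C=C(g_L^0,g_F^0,L,r,\kappa)$ with the following property. Every increasing bi-Lipschitz $S:J\to[-L,L]$ equals $X_T|_J$ for some admissible $g_L$, whenever*

$$T\ge\frac{\log\operatorname{Lip}(S^{-1})}{1+\kappa}+C.$$

*This is impossible if $T<(1+\kappa)^{-1}\log\operatorname{Lip}(S^{-1})$.*

**Theorem 2.** *Let $\mathcal I=[-1,1]$ and let $\bar g$ be a density supported in $(-1,1)$.*

1. *If $\kappa>1$, there is $r_0=r_0(\bar g,\kappa)>0$ such that, for $r\le r_0$ and all densities $g_L^0,g_F^0$, the target $\bar g$ is reachable if and only if (5) holds.*
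2. *If $\kappa\le1$ and the hull of $\bar g$ is longer than $r$, there is a density $g_F^0$ satisfying (5) for which $\bar g$ is not even a weak limit of reachable densities.*

Condition (5) holds, for example, whenever $g_F^0$ and $\bar g$ are bounded away from zero on their hulls. No smoothness is needed. The experiments in [1] use $\kappa=0.05$, well below the threshold.

**Corollary 3.** *In the setting of Theorem 2, let $g_L$ steer $g_F^0$ to $\bar g$ in time $T$. Let $g_F^\lambda$ be any weakly continuous curve of probability measures on $[-1,1]$ that starts at $g_F^0$ and solves (2) in distributions on $\mathbb R$, with this $g_L$ and $\lambda>0$. Then $W_1(g_F^\lambda(T),\bar g)\le C\lambda^{1/3}$, where $W_1$ is the Wasserstein distance and $C$ is independent of $\lambda$.*

The corollary is proved in Appendix B.

*Proof of the negative statements in Theorems 1 and 2.* The necessity of (5) and the lower bound on $T$ follow from Lemma 1.

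Let $\kappa\le1$, and let $[\ell,\rho]$ be the hull of the followers in the variable $x$. While $d=\rho-\ell<1$, the followers contribute exactly $-d$ to $\dot d$. Also $k(y-\rho)-k(y-\ell)\le1$ for every $y$. Hence $\dot d\le1-d$, and $d<1$ persists. It suffices to take for $g_F^0$ an affine image of $\bar g$ with $d<1$. ∎

## 4 The time-reversed problem

Let $g^1(x)=r\bar g(rx)$ be the rescaled target. We study

$$\partial_tg+\partial_x(gV)=0,\qquad V=k*(g+\sigma),\qquad g(0)=g^1.\tag{6}$$

In this section $X_t$ is the flow of $V$, the hull of $g(t)$ is $[\ell(t),\rho(t)]$, and $d=\rho-\ell$.

By (3), the density along a trajectory grows at a rate that contains $g(x+1)+g(x-1)$. For instance, if $\sigma=0$ and $g$ is $1$-periodic with mean $\langle g\rangle$, then $\dot g=2g(g-\langle g\rangle)$ along trajectories. This blows up unless $g$ is constant. The control must therefore keep $g$ bounded while it shrinks the hull.

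**Proposition 4.** *Assume that either*

- *(a) $\kappa>4$, or*
- *(b) $\kappa>1$, and $r$ is small enough in terms of $\bar g$ and $\kappa$.*

*Then there are $t_1\ge0$ and a regular $\sigma$ with $\sigma(t_1)=0$ such that (6) has a bounded solution on $[0,t_1]$ with $d(t_1)\le1/8$. At each time, $\sigma$ is supported within distance $4$ of the hull.*

*In case (a), $t_1$ and the Lipschitz constant of $X_{t_1}^{-1}$ on the final hull are bounded in terms of $\kappa$ and an upper bound for $d(0)$. In case (b), the hull stays within a distance of the initial hull that is bounded independently of $r$.*

We may assume $d(0)>1/9$, since otherwise $t_1=0$ will do.

### 4.1 The feedback law

In case (a), put $\theta=\kappa/2$ and fix $\delta\in(0,1/10]$ with $\theta(1-3\delta)>2+\delta$. In case (b), put $\theta=(1+\kappa)/2$ and fix $\delta\in(0,1/10]$ with $\theta(1-3\delta)>1+\delta$. Two more parameters, $\beta\in(0,\delta/4]$ and $\varepsilon\in(0,\delta^3]$, will be chosen in this order.

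Write $V_F=k*g$ and $\Delta V(x)=V(x+1)-V(x)$. Thus $\Delta V$ is the relative velocity of a pair at the confidence threshold. We have

$$\Delta(k*f)(x)=\int A(z-x)f(z)\,dz,\qquad A(s)=\begin{cases}s,&-1<s<0,\\ 1,&0<s<1,\\ 1-s,&1<s<2,\\ 0,&\text{otherwise.}\end{cases}\tag{7}$$

**Algorithm 1.**

1. Let $\zeta(t)$ move back and forth between $\delta^3$ and $2\delta^3$ at constant speed $2\kappa+3$. For $j\ge0$ put $y_j=\ell+\zeta+2j$.
2. Put $E_j^-=[y_j,y_j+1]$ for $j\ge0$ and $E_j^+=[y_j-1,y_j]$ for $j\ge1$. Let $E_{-1}^-=E_0^+=\emptyset$.
3. With $\beta_j=\beta\min\{1,(\rho+3-y_j)_+\}$, define
$$\alpha_j=\beta_j+\max\Big\{0,\ \sup_{E_j^+}(-\Delta V_F),\ \sup_{E_{j-1}^-\cup E_j^-}\Delta V_F\Big\}.$$
4. Until $d=1/9$, solve (6) with
$$\sigma=\theta\delta^{-2}\,\mathbf 1_{[\ell-1,\,\ell-1+\delta^2]}+\sum_{j\ge0}\alpha_j\,\chi_\varepsilon(\cdot-y_j).$$

We call the first term of $\sigma$ the *wall*, the sum the *comb*, and its summands *teeth*. The wall pushes the left end of the hull to the right. The comb keeps $\Delta V$ away from zero.

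By Appendix A, the closed loop has a local solution, which continues as long as $g$ stays bounded. Along it, $\ell$, $\rho$ and $\alpha_j$ are Lipschitz in time. Also $\alpha_j=0$ when $y_j\ge\rho+3$.

The wall gives the point $\ell+s$, $s\ge0$, a velocity $U(s)$ with

$$\theta(1-\delta^2)(1-s/\delta^2)_+\le U(s)\le\theta(1-s/\delta^2)_+.\tag{8}$$

Its contribution to $\Delta V(\ell+s)$ is $-U(s)$.

In Sections 4.3 and 4.4 we choose $\beta$ so that, for every $\varepsilon\le\delta^3$ and as long as the algorithm runs,

$$\theta+\sum_j\alpha_j<\kappa,\qquad 1+\alpha_0+\beta\le\theta(1-3\delta),\qquad \dot d\le-\delta/2.\tag{9}$$

We first show that (9) implies Proposition 4.

### 4.2 Absence of blow-up

**Lemma 2.** *Assume (9). If $x\in[\ell,\rho]$ has distance more than $\varepsilon$ from $y_0+\mathbb Z$, then $|\Delta V(x)|\ge\beta$. The sign of $\Delta V(x)$ depends only on $\lfloor x-y_0\rfloor$.*

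*Proof.* For such $x$, the function $A(\cdot-x)$ is affine on the support of each tooth. So the teeth act in (7) as point masses. Those that contribute have $y_j\le\rho+2$, and hence $\beta_j=\beta$.

If $x\in E_j^+$, the wall does not contribute, and $\Delta V(x)=\Delta V_F(x)+\alpha_j\ge\beta$. If $x=y_j+s\in E_j^-$, then

$$\Delta V(x)\le\Delta V_F(x)-s\alpha_j-(1-s)\alpha_{j+1}\le-\beta.$$

If $\ell\le x<y_0$, then $U(x-\ell)\ge\theta(1-3\delta)$ by (8). Hence $\Delta V(x)\le1+\alpha_0-\theta(1-3\delta)\le-\beta$. ∎

**Lemma 3.** *Assume (9) and let $T_*\ge 2d(0)/\delta$. There is $C_1=C_1(\kappa,\delta,\beta,T_*)$ such that, for small enough $\varepsilon$, we have $X_t'\ge e^{-C_1-1}$ on the initial hull as long as the algorithm runs.*

*Proof.* By (9), the algorithm runs for a time at most $T_*$. Divide $[0,T_*]$ into the $n$ intervals on which $\zeta$ is affine, and put

$$C_1=n\Big(\frac4\beta+2\kappa\Big)+\frac{\theta T_*}{\delta^2},\qquad B=e^{C_1+2}\|g^1\|_\infty.$$

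Take $\varepsilon\le\min\{\delta^3,1/(4nB)\}$. Suppose that $g\le B$ up to some time $t$.

The primitive $G$ of $g$ is Lipschitz and solves $\partial_tG+V\partial_xG=0$. Since the flow is bi-Lipschitz, almost every trajectory $X=X_t(a)$ in the hull satisfies, for almost every time,

$$\frac{d}{dt}G(t,X+1)=-g(X+1)\,\Delta V(X),\qquad \frac{d}{dt}G(t,X-1)=g(X-1)\,\Delta V(X-1).\tag{10}$$

By (3), it also satisfies

$$-\log X_t'(a)\le\int_0^t\big[(g+\sigma)(X+1)+(g+\sigma)(X-1)\big]\,ds.\tag{11}$$

Consider one of the $n$ time intervals. Since $|V|\le1+\kappa$, the function $X-y_0$ is monotone on it, with speed between $1$ and $4\kappa+5$. It varies by at most $2\delta^3$. So $X$ is within $\varepsilon$ of $y_0+\mathbb Z$ during at most one subinterval, whose length is at most $2\varepsilon$.

On that subinterval, $g$ contributes at most $4\varepsilon B$ to (11). The comb is bounded by $\kappa/(2\varepsilon)$ and contributes at most $2\kappa$.

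At most two subintervals remain, and on them the comb vanishes at $X\pm1$. On each, Lemma 2 shows that the right-hand sides in (10) have constant sign and modulus at least $\beta g(X\pm1)$. For the second identity we use that $g(X-1)=0$ when $X-1<\ell$. As $0\le G\le1$, each of $g(X\pm1)$ has integral at most $1/\beta$ over each of these subintervals.

The wall contributes at most $\theta T_*/\delta^2$ in total. Therefore

$$-\log X_t'\le C_1+4n\varepsilon B\le C_1+1,$$

and $g(t)\le B/e$. By Appendix A, the density at most doubles during a further time that does not depend on $t$. So the bound $g\le B$ propagates. ∎

*Proof of Proposition 4, given (9).* By Lemma 3 the solution stays bounded, so it reaches $d=1/9$ before time $T_*$. We then freeze the shape of $\sigma$ and reduce its amplitude linearly to zero. We do this so quickly that the solution continues, $d\le1/8$, and $X_t'$ changes by a factor of at most $2$. The resulting $\sigma$ is regular.

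The bounds in case (a) follow from Lemma 3 and the choice of $\beta$ in Section 4.3. The bound in case (b) follows from (14) below. ∎

### 4.3 Verification of (9) in case (a)

By (7), we have $-\int_{x-1}^{x+2}g\le\Delta V_F(x)\le\int_x^{x+1}g$. Hence

$$\alpha_j\le\beta_j+\int_{y_j-2}^{y_j+2}g\le1+\beta.\tag{12}$$

This gives the second inequality in (9).

The followers contribute $\int[k(\rho-z)+k(z-\ell)]\,g(z)\,dz$ to $\dot d$. This is at most $d$ in general, and at most $1$ if $d\ge2$. At most one tooth pushes $\rho$ to the right, with velocity at most $1+\beta$. No tooth does so if $1+3\delta^3<d<2$. The comb gives $\ell$ the velocity $-\alpha_0\zeta\ge-4\delta^3$. The wall does not act on $\rho$. In all cases,

$$\dot d\le2+\beta+7\delta^3-\theta(1-\delta^2)\le-\delta/2.$$

Finally, almost every point lies in at most two of the intervals in (12). Thus $\sum_j\alpha_j\le2+\beta(d(0)/2+3)$. Since $\theta+2<\kappa$, the first inequality in (9) holds once $\beta$ is small in terms of $\kappa$ and an upper bound for $d(0)$.

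### 4.4 Verification of (9) in case (b)

We show that the total mass of the comb tends to zero with $r$. Take $\beta=r^2$. Constants $C$ depend on $\bar g$ and $\kappa$, but not on $r$ or $\varepsilon$. Note that $g^1\le Cr$ and $d(0)\le C/r$.

*Local masses.* Call $[\ell,\ell+\delta^3]$ the *core*. Let $m(t)$ be the supremum of the follower mass over unit intervals to the right of the core. Then $m$ is continuous and $m(0)\le Cr$.

The core lies to the left of $y_0$. By (7), its contribution to $\Delta V_F$ is non-positive on $E_0^-$ and zero on the other sets $E_j^\pm$. Hence $\alpha_j\le\beta+4m$.

Suppose that $m\le\sqrt r$ up to time $t$. The comb and the followers outside the core then produce velocities of size at most $C(m+\beta)\le C\sqrt r$. The core produces velocities of size at most $\delta^2$ on $[\ell,\ell+\delta^2]$, at most $1$ everywhere, and zero beyond $\ell+2$. By (8), for $x\ge\ell+\delta^3$ and small $r$,

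$$V(x)-\dot\ell\le\big[\theta(1-\delta)+\delta^2\big]-\big[\theta(1-\delta^2)-\delta^2\big]+C\sqrt r\le-\delta/2.\tag{13}$$

The same bounds give $\dot\ell>0$. By (13), no trajectory leaves the core, $\dot d\le-\delta/2$, and $t\le C/r$.

Let $M(t)$ be the supremum of the distances travelled by trajectories that are still to the right of the core at time $t$. Such a trajectory has spent a time at most $4/\delta$ within distance $2$ of $\ell$, at bounded speed. At other times its speed was at most $C(m+\beta)$. Therefore

$$M(t)\le C+C\int_0^t(m+\beta)\,ds,\qquad m(t)\le Cr\,(1+2M(t)).$$

Since $t\le C/r$, Gronwall's inequality gives

$$M\le C,\qquad m\le Cr,\qquad \alpha_j\le Cr.\tag{14}$$

For small $r$ this improves the assumption $m\le\sqrt r$. So (13) and (14) hold as long as the algorithm runs. They give the last two inequalities in (9).

*Mass of the comb.* Put

$$f(t,x)=|V_F(t,x)|\,\mathbf 1_{\{x\ge\ell(t)+3\}},\qquad \Phi(t)=\sum_{i\in\mathbb Z}\sup_{[i,i+1]}f(t,\cdot),\qquad \Phi_0=\sum_{i\in\mathbb Z}\sup_{[i,i+1]}|k*g^1|.$$

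As a function of $\bar g$, the quantity $\Phi_0$ is a seminorm bounded by $3\|\bar g\|_{L^1}$. If $\bar g\in C_c^1$, oddness of $k$ gives $k*g^1=O(r^2)$, so $\Phi_0=O(r)$. By approximation in $L^1$, we get $\Phi_0\to0$ as $r\to0$ for every density $\bar g$.

Let $x'=X_t(a)\ge\ell(t)+2$. Then $G(t,x')=G(0,a)$, so

$$|G(t,x')-G(0,x')|\le Cr\,|x'-a|.$$

By (13), this trajectory has stayed beyond $\ell+2$. It has spent a time at most $10/\delta$ in $[\ell+2,\ell+7]$, at speed at most $Cr$. The definition of $\alpha_j$ gives

$$\alpha_j\le\beta_j+2\sup_{[y_j-2,\,y_j+2]}|V_F|.\tag{15}$$

Hence, beyond $\ell+7$, the speed of the trajectory at time $s$ is at most $2\beta+5\sup_{|y-X_s(a)|\le4}f(s,y)$. Using (3), $M\le C$ and $\beta t\le Cr$, we obtain

$$f(t,x)\le|k*g^1(x)|+Cr\Big(r+\int_0^t\sup_{|y-x|\le C}f(s,y)\,ds\Big).$$

Only $O(1/r)$ intervals $[i,i+1]$ meet the support of $f(t,\cdot)$. Summing over them gives

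$$\Phi(t)\le\Phi_0+Cr+Cr\int_0^t\Phi\,ds,$$

and so $\Phi\le C(\Phi_0+r)$. We now use (14) for $j\le2$ and (15) for $j\ge3$. This yields $\sum_j\alpha_j\le C(\Phi_0+r)$, which tends to zero with $r$. Since $\theta<\kappa$, this proves (9) and completes the proof of Proposition 4.

## 5 Construction of the control

*Proof of Theorem 1 and Theorem 2(1).* We work in the variable $x$. Let $S$ satisfy (5), and let $R$ be the flow map at time $t_1$ from Proposition 4.

We need an interval $I$ that contains the initial supports and the $4$-neighbourhoods of all hulls in Proposition 4. In Theorem 1, it can be chosen in terms of the initial data, $L$, $r$ and $\kappa$. In Theorem 2, we take $I=[-1/r,1/r]$. This works for small $r$ because $\bar g$ is supported in $(-1,1)$.

Let $c$ be the left endpoint of $R(S(J))$, and put $Y_1=R\circ S-c$. This is an increasing bi-Lipschitz map from $J$ into $[0,1/8]$. Steps 1–4 bring the follower who starts at $a\in J$ exactly to $c+Y_1(a)$.

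*Step 1: gathering.* In unit time, move the leaders to the density $h$ proportional to $(2|I|^2-(y-c)^2)\mathbf 1_I(y)$, and keep them there. At a point $x\in I$ with $x>c$, they produce the velocity

$$\kappa\int_0^1z\,\big(h(x+z)-h(x-z)\big)\,dz\le-c_1(x-c),$$

where $c_1>0$ depends only on $|I|$ and $\kappa$. The symmetric estimate holds for $x<c$. The followers pull the ends of their own hull inwards. So after a time depending only on $|I|$ and $\kappa$, the hull lies within $1/32$ of $c$.

*Step 2: contraction.* Move the leaders to $\chi_{1/4}(\cdot-c)$, keep them there for a time $t_2$, and then move them to the uniform density on $I$. Give each of the two moves the duration $1/(64(1+\kappa))$.

While the leaders are at rest, the velocity on the hull is $-(x-\bar x)-\kappa(x-c)$, where $\bar x$ is the mean follower opinion. So distances shrink by the factor $e^{-(1+\kappa)t_2}$. Throughout this step the hull stays within $1/16$ of $c$. In particular, the followers' own field is affine on it. Hence the two moves stretch distances by a factor bounded independently of $t_2$. From now on we use controls of the form (4).

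*Step 3: translation.* Fix a Lipschitz function $\psi:[0,3]\to[0,1]$ that vanishes at both ends and has integral $2$. For a parameter $|b|\le1/2$, use

$$\sigma=\psi(t)\,\chi_{1/4}(\cdot-\bar x(t)-b),\qquad \dot{\bar x}=b\psi.$$

All of $\sigma$ is within range of all followers. This step shifts their mean by $2b$ and multiplies their mutual distances by $e^{-5}$.

Let $Y_0(a)$ be the position of follower $a$ relative to the left end of the hull after this step. The map $Y_0$ is bi-Lipschitz, does not depend on $b$, and satisfies $Y_0'\le Ce^{-(1+\kappa)t_2}$ with $C$ independent of $S$. We take $t_2$ so large that

$$Y_0'\le Y_1'\quad\text{almost everywhere on }J.\tag{16}$$

*Step 4: reshaping.* For $0\le t\le1$, let $\phi(t)=3t^2-2t^3$ and

$$Y(t,a)=e^{-t}\big[(1-\phi)\,Y_0(a)+e\,\phi\,Y_1(a)\big].$$

The maps $Y(t,\cdot)$ are uniformly bi-Lipschitz and join $Y_0$ to $Y_1$. Their images are intervals $[0,d(t)]$ with $d\le e/8$. Define $q(t,\cdot)$ on $[0,d]$ by

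$$q(t,Y)=\partial_tY+Y=\dot\phi\,e^{-t}(eY_1-Y_0).$$

Then $q$ is Lipschitz and $q(t,0)=0$. By (16), it is non-decreasing in its second variable. Put

$$H(t,s)=\int_0^se^{s-z}\,\partial_zq(t,z)\,dz,$$

so that $\partial_sH=H+\partial_sq\ge0$. Starting from the current left end of the hull, let $\ell$ solve $\dot\ell=\int Y g_F^0\,da$. We take

$$\sigma(t,\ell+1+z)=\partial_zH(t,z)\quad(0\le z\le d),\qquad \sigma=0\text{ elsewhere}.$$

Its mass is $H(t,d)\le e^{e/8}\cdot\frac32\cdot\frac e8<1$. An integration by parts shows that $H$ is Lipschitz in $(t,s)$. So $\sigma$ is regular, and it vanishes at $t=0$ and $t=1$.

A follower at $\ell+s$ is within range of exactly the part $z<s$ of $\sigma$. This part gives it the velocity

$$\int_0^s(1+z-s)\,\partial_zH\,dz=H(t,s)-\int_0^sH\,dz=q(t,s).$$

If the followers are at $\ell+Y$, they contribute $\dot\ell-s$. The total velocity at $\ell+Y$ is therefore $\dot\ell+\partial_tY$. By uniqueness, $\ell+Y$ is the follower flow.

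During this step, $\ell$ advances by an amount in $[0,e/8]$ that does not depend on $b$. Since $1/16+e/8<1$, we can choose $b$ in Step 3 so that $\ell(1)=c$.

*Step 5: release.* Follower $a$ is now at $R(S(a))$. Apply the control $\sigma(t_1-t)$ from Proposition 4. The time reversal of the solution of (6) is a bounded solution of (2). By Lemma 1 it is the only one, so follower $a$ ends at $S(a)$.

The leader density is uniform on $I$ at the end of each of Steps 2, 3 and 4. Hence the pieces join to an admissible curve.

It remains to bound the time in Theorem 1. By Proposition 4, we have $Y_1'\ge1/(C\operatorname{Lip}(S^{-1}))$. So (16) holds for every $t_2\ge(1+\kappa)^{-1}\log\operatorname{Lip}(S^{-1})+C$. All other durations are bounded independently of $S$. ∎

## Appendix A Well-posedness

Suppose that two maps $X$ and $\tilde X$ push a given density forward to densities $g,\tilde g\le B$. Their primitives differ by at most $B\|X-\tilde X\|_\infty$. By (3),

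$$\|k*g-k*\tilde g\|_\infty\le4B\|X-\tilde X\|_\infty,\qquad \operatorname{Lip}(k*g)\le1+2B.$$

Thus the velocity in (2) or (6) is bounded, Lipschitz in $x$, and Lipschitz in $X$ for the sup norm. The constants depend on $B$ and on the sup norm of the leader density. The same holds for Algorithm 1 with fixed parameters, because $\ell$, $\rho$ and the $\alpha_j$ are Lipschitz functions of $X$.

Consider continuous paths of increasing maps that start at the identity, stay at bounded distance from it, and have derivative in $[1/2,2]$. Send such a path to the flow of its velocity field. On a short time interval this is a contraction. For a given bounded control, or given feedback parameters, the length of the interval depends only on a bound for the initial density. We obtain a unique local solution, along which the density at most doubles. It continues as long as the density stays bounded. Every bounded weak solution has a Lipschitz velocity, and so is of this form.

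In the forward equation, (3) shows that the velocity has derivative at least $-(1+\kappa)$. Hence $X_t'\ge e^{-(1+\kappa)t}$ and $g_F(t)\le e^{(1+\kappa)t}\|g_F^0\|_\infty$, so the solution is global. Since all interactions are attractive, the followers cannot leave an interval that contains their initial hull and the leaders. This proves Lemma 1.

## Appendix B Small diffusion

We use the superposition principle [18, Theorem 2.6]. A weakly continuous curve of probability measures that solves a Fokker–Planck equation with bounded Borel coefficients is the curve of marginals of a solution of the associated martingale problem.

*Proof of Corollary 3.* Let $V$ and $X_t$ be the velocity and flow for $\lambda=0$, and let $V^\lambda$ be the velocity of $g_F^\lambda$. Then $g_F^\lambda(t)$ is the law of

$$Z_t=Z_0+\int_0^tV^\lambda(s,Z_s)\,ds+N_t,$$

where $N$ is a continuous martingale with $\mathbb EN_T^2\le2\lambda T$. Put $\eta=(2\lambda T)^{1/3}$. By Doob's inequality, the event $\{\sup_t|N_t|\le\eta\}$ has probability at least $1-\eta$. We may assume $\eta<1$.

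Let $z(t)$ be the essential supremum of $|Z_t-X_t(Z_0)|$ on this event. The distribution functions of $g_F^\lambda(t)$ and $g_F(t)$ differ by at most $\eta+\|g_F\|_\infty z(t)$. As $k_r$ has bounded variation, $\sup|V^\lambda-V|\le C(\eta+z)$. Since $V$ is Lipschitz,

$$z(t)\le\eta+C\int_0^t(\eta+z)\,ds.$$

Gronwall's inequality gives $z(T)\le C\eta$. Hence $W_1(g_F^\lambda(T),\bar g)\le z(T)+2\eta\le C\lambda^{1/3}$. ∎
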